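\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{{\mathbb R}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\ip#1{\langle #1\rangle}
\def\Var{\operatorname{Var}}
\def\Pa{\Pi_{\rm aut}}
\def\PL{\Pi_{\rm Lan}}

\begin{document}
\title{The price of a missing clock: Time-homogeneous control of neural nets in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the control formulation of Tzen and Raginsky, the weights of a two-layer neural net are steered to the minimizer of an entropy-regularized risk by the F\"ollmer drift, which depends explicitly on time. A Langevin diffusion has no clock. We ask how much the optimal cost increases when the drift must be independent of time. For $d$-dimensional weights and any fixed temperature, we show that the increase is comparable, up to an error $O(d^{-1/2})$, to the squared distance of the optimal potential from the sums of a scale-invariant function and a weight-decay term. Some Langevin diffusion is therefore asymptotically optimal exactly when this distance vanishes, as it does for sigmoidal nets. No log-concavity is needed. For smooth ridge activations on bounded inputs we find the exact leading term: on a horizon $T$, the best Langevin diffusion loses $T^2/d$ times the variance of the Hamiltonian. On the other hand, there are nets whose optimal cost is bounded while, at low temperature, every time-independent drift pays at least order $\sqrt d$.
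\end{abstract}

\section{Introduction}

Since the work of \citet{barron}, it has been useful to view a two-layer neural net as a discretization of an integral
\[
\hat f(x;\mu)=\int_{\R^d}\sigma(x;w)\,\mu(dw)
\]
over a distribution of weights. If the $L^2$ risk of $\mu$ is penalized by its relative entropy with respect to a Gaussian, there is a unique optimal distribution $\mu^\star$, and two kinds of dynamics lead to it. Langevin dynamics converges to $\mu^\star$ as time tends to infinity \citep{mei,chizat,nitanda}, at a guaranteed rate that is exponentially small in the inverse temperature. The F\"ollmer drift \citep{follmer} reaches $\mu^\star$ at a prescribed time $T$, and \citet{TR} showed that it solves a McKean--Vlasov control problem. They also compared the two dynamics under a synchronous coupling, when the horizon is short and the regularization strong.

The F\"ollmer drift has access to something that no Langevin diffusion has: it knows what time it is. In this paper we ask what that knowledge is worth. We keep the cost functional of \citet{TR}, minimize it over all time-independent drifts or over all gradient drifts, and compare the result with the unrestricted minimum. We call the difference the \emph{price of autonomy}.

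The answer has a static part and a dynamic part. In high dimension the weights carry their own clock, since $|W_t|^2/d\approx t$. A controller that reads the time from the norm, however, cannot also observe the fluctuations of the norm. The static part (Theorem~\ref{thm:static}) shows that this is the only obstruction, and measures it by a distance computed from $\mu^\star$ alone. The dynamic part (Theorem~\ref{thm:sharp}) concerns ridge nets, where the obstruction disappears in the limit. It determines the remaining price, with its constant, in terms of a martingale along the optimal trajectory. Theorem~\ref{thm:gap} shows that the obstruction, when present, can make the ratio of the two costs unbounded.

Earlier work on time-independent dynamics with a prescribed terminal law concerns existence rather than excess cost: see \citet{ekstrom} for one-dimensional martingale diffusions and \citet{denitti} for deterministic flows. \citet{agarwal} approximate a Schr\"odinger bridge by a Langevin diffusion when the two marginals coincide and the horizon is short. The idea that a high-dimensional state reveals the time comes from work on denoising diffusion models \citep{sun,kadkhodaie}, which bounds the error of discarding the time variable under structural assumptions on the data, such as low intrinsic dimension. Here we obtain a necessary and sufficient condition with no such assumption, lower bounds against all time-independent drifts, and exact constants. The proof of Theorem~\ref{thm:gap} borrows the time rescaling behind thermodynamic uncertainty relations \citep{dechant,koyuk}.

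\section{Problem setup}

Let $f$ be a target function, let $X\sim\pi$ be the input, and let $R(\mu)=\|f-\hat f(\cdot;\mu)\|^2_{L^2(\pi)}$. We work throughout under the hypotheses of \citet{TR}.

\begin{assumption}\label{as:basic}
We have $|f|,|\sigma|\le\kappa$, and $\nabla_w\sigma(X;w)$ is $\kappa$-subgaussian for every $w$. The functions $w\mapsto\E_\pi[f(X)\sigma(X;w)]$ and $(w,w')\mapsto\E_\pi[\sigma(X;w)\sigma(X;w')]$ have gradients that are bounded by $\kappa$ and $\kappa$-Lipschitz.
\end{assumption}

Fix $\beta,T>0$, and write $\gamma_t=N(0,tI_d)$. The cost of an adapted drift $(b_t)$ is
\[
J(b)=\frac12\E\int_0^T|b_t|^2dt+\frac\beta2R({\rm Law}(W_T)),\qquad dW_t=b_t\,dt+dB_t,\quad W_0=0.
\]
We use the following facts from \citet[Theorems 1 and 3]{TR}. The functional $D(\mu\|\gamma_T)+\frac\beta2R(\mu)$ has a unique minimizer $\mu^\star$, and its minimum equals $J^\star:=\inf J$. The minimizer satisfies
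\[
\mu^\star(dw)\propto e^{-\beta\Psi(w)}\gamma_T(dw),\qquad \Psi(w):=\E_\pi\big[(\hat f(X;\mu^\star)-f(X))\,\sigma(X;w)\big].
\]
The optimal control is the F\"ollmer drift $u(W_t,t)$, where
\begin{equation}\label{eq:follmer}
h(w,t):=\E\,e^{-\beta\Psi(w+B_{T-t})},\qquad V:=-\log h,\qquad u:=-\nabla V.
\end{equation}
The optimal path law $\P^\star$ has density process $h(W_t,t)/h(0,0)$ with respect to Wiener measure, and
\begin{equation}\label{eq:hjb}
\partial_tV=\tfrac12|\nabla V|^2-\tfrac12\Delta V .
\end{equation}
Note that $|\Psi|\le2\kappa^2$ and $|u|\le L:=2\kappa\beta$.

A drift is \emph{autonomous} if $b_t=b(W_t)$ for a bounded measurable $b:\R^d\to\R^d$. The bound is arbitrary and may depend on $d$. The two prices that we study are
\[
\Pa:=\inf_{b\text{ autonomous}}J(b)-J^\star,\qquad \PL:=\inf_{U\text{ Lipschitz}}J(-\nabla U)-J^\star .
\]
Clearly $0\le\Pa\le\PL$. Neither infimum changes if the drift is required to be smooth with bounded derivatives. Indeed, mollification preserves gradients and converges boundedly almost everywhere, so by Girsanov's theorem the path laws converge in total variation, and the costs converge.

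\subsection{Notation}

We write $\P^b$ for the path law under the drift $b$, and $p_t$ and $p_t^\star$ for the densities of $W_t$ under $\P^b$ and $\P^\star$. For a function or vector field $g(w,t)$, we set $\|g\|_b^2=\E^b\int_0^T|g(W_t,t)|^2dt$. The norms $\|\cdot\|_\star$ and $\|\cdot\|_0$ are defined in the same way under $\P^\star$ and Wiener measure, and inner products carry the same subscripts. Since $\Psi$ is bounded, these last two norms are equivalent, uniformly in $d$.

We let $G\sim\gamma_1$, $\Theta=G/|G|$, and $\eps=d^{-1/2}$. The symbols $\|\cdot\|_2,\|\cdot\|_4$ denote $L^2$ and $L^4$ norms of random variables, with functions on $\R^d$ evaluated at $G$. For a unit vector $\theta$, we put $\bar F(\theta)=\E F(|G|\theta)$, and $\mathsf T_\theta$ is the projection onto $\theta^\perp$. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa,\beta,T$, and never on $d$. Brownian scaling reduces any horizon to $T=1$ at the expense of changing $\kappa$.

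\section{The price of autonomy}

We first express the excess cost through a divergence on path space.

\begin{proposition}\label{prop:regret}
Let $b$ be autonomous, let $\mu$ be its terminal law, and set $D_b:=D(\P^b\|\P^\star)=\frac12\|u-b\|_b^2$. Then
\begin{equation}\label{eq:regret}
J(b)-J^\star=D_b+\frac\beta2\|\hat f(\cdot;\mu)-\hat f(\cdot;\mu^\star)\|^2_{L^2(\pi)}\le(1+\kappa^2\beta)D_b .
\end{equation}
Moreover:
\begin{enumerate}
\item If $\tilde b$ is the projection of $b$ onto the ball of radius $L+1$, then $\|u-\tilde b\|_0^2\le CD_b$.
\item If $|b|\le K$, then $D_b\le\E^\star\big(\frac{d\P^b}{d\P^\star}-1\big)^2\le C_K\|u-b\|_0^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Expanding the square gives
\[
R(\mu)=R(\mu^\star)+2\int\Psi\,d(\mu-\mu^\star)+\|\hat f(\cdot;\mu)-\hat f(\cdot;\mu^\star)\|^2_{L^2(\pi)}.
\]
By Girsanov's theorem, $D_b=\frac12\|b\|_b^2+\beta\int\Psi\,d\mu+\log h(0,0)$, and the same expression vanishes for the optimal drift. This proves the identity in \eqref{eq:regret}. The inequality follows from Pinsker's inequality.

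Let $Z_t$ be the density process of $\P^b$ with respect to $\P^\star$. It is a continuous $\P^\star$-martingale with $d\ip{Z}_t=Z_t^2|u-b|^2dt$. For item 1, let $S$ be the first time that $Z_t=\frac12$, capped at $T$. The function $z\log z-z+1$ is convex, nonnegative, and positive at $\frac12$, so $\P^\star(S<T)\le CD_b$. Before $S$ we have $1\le2Z_t$, and $|u-\tilde b|\le\min\{|u-b|,2L+1\}$ everywhere. Hence
\[
\|u-\tilde b\|_\star^2\le2\|u-b\|_b^2+C\,\P^\star(S<T)\le CD_b .
\]
For item 2, let $S$ instead be the first time that $Z_t=2$, capped at $T$. Then
\[
\P^\star(S<T)\le\E^\star(Z_S-1)^2\le4\|u-b\|_\star^2,\qquad \E^\star(Z_T-Z_S)^2\le4e^{(K+L)^2T}\,\P^\star(S<T).
\]
Adding the two orthogonal increments bounds $\E^\star(Z_T-1)^2$, which dominates $D_b$.
\end{proof}

In particular, a drift with small excess cost reproduces the law of the entire F\"ollmer trajectory in total variation.

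\subsection{The static part: a two-sided characterization}

Define the \emph{radial defect} of the optimal potential by
\[
\Gamma:=\inf_{g,\,a}\int_{\R^d}\Big(\Psi(w)-g\big(w/|w|\big)-a|w|^2\Big)^2\gamma_T(dw),
\]
where $g$ ranges over square-integrable functions on the sphere and $a$ over $\R$. A potential of the form $g(w/|w|)+a|w|^2$ describes weights whose direction has an arbitrary law and whose norm is that of an independent isotropic Gaussian vector.

\begin{theorem}\label{thm:static}
Under Assumption~\ref{as:basic}, for all $\beta,T>0$ and all $d$,
\[
c\,\Gamma-\frac C{\sqrt d}\ \le\ \Pa\ \le\ \PL\ \le\ C\,\Gamma+\frac C{\sqrt d}.
\]
Consequently, along any sequence of problems with $d\to\infty$ and $\kappa,\beta,T$ fixed, the conditions $\Pa\to0$, $\PL\to0$ and $\Gamma\to0$ are equivalent.
\end{theorem}

\begin{proof}
Take $T=1$. Since $\Gamma$ and $\PL\le J(0)$ are bounded, we may assume $d\ge5$. For $s\le0$, introduce the self-similar variables
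\[
V_s(x):=V(e^{s/2}x,e^s),\qquad u_s(x):=u(e^{s/2}x,e^s),
\]
so that $\nabla V_s=-e^{s/2}u_s$. Set $u_s=u_0$ for $s>0$. In these variables, $\|g\|_0^2=\int_{-\infty}^0e^s\,\E|g(e^{s/2}G,e^s)|^2ds$. Define
\[
a_s:=\E\ip{\Theta,u_s(G)},\qquad \hat u_s(\theta):=\mathsf T_\theta\bar u_s(\theta)+a_s\theta,\qquad n_s^2:=e^s\,\E|u_s(G)-\hat u_s(\Theta)|^2,
\]
and $N:=\int_{-\infty}^0n_s^2\,ds$. We compare each quantity in the theorem with $N$.

\medskip\noindent\emph{Step 1: the drift varies slowly in $s$.}
Let $O_t$ be the Ornstein--Uhlenbeck semigroup and $\rho=e^{-\beta\Psi}$. Then $V_s=-\log O_{|s|/2}\rho$ and $u_s=O_{|s|/2}\nabla\rho/O_{|s|/2}\rho$ for $s<0$. By \eqref{eq:stein},
\begin{equation}\label{eq:ds}
\|\partial_sV_s\|_4+\|\partial_su_s\|_4\le C/|s| .
\end{equation}
Let $\delta$ be any random variable with $\|\delta\|_4\le C\eps$, possibly dependent on $G$. We claim that
\begin{equation}\label{eq:slow}
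\E\int_\R|u_{s+\delta}(G)-u_s(G)|^2ds\le C\eps .
\end{equation}
The integrand is bounded, and it vanishes when $s$ and $s+\delta$ are both positive. The set on which both are below $-\eps$ contributes at most $\E[\delta^2\int_{-\infty}^{-\eps}|\partial_su_s(G)|^2ds]\le C\eps$, by \eqref{eq:ds} and Cauchy--Schwarz. The remaining set has length $|\delta|+\eps$. This proves \eqref{eq:slow}.

\medskip\noindent\emph{Step 2: $N\le C(\Pa+\eps)$.}
Let $b$ be autonomous, with truncation $\tilde b$ as in Proposition~\ref{prop:regret}. Let $G'$ be a standard Gaussian vector with the same direction as $G$ and an independent norm. Put $\delta=\log(|G|^2/|G'|^2)$. Then $e^{s/2}G=e^{(s+\delta)/2}G'$, and $\|\delta\|_4\le C\eps$ by \eqref{eq:norm}. An autonomous drift takes the same value at these two descriptions of one point, so
\begin{align*}
u_s(G)-u_s(G')={}&\big[u_s(G)-\tilde b(e^{s/2}G)\big]+\big[\tilde b(e^{(s+\delta)/2}G')-u_{s+\delta}(G')\big]\\
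&+\big[u_{s+\delta}(G')-u_s(G')\big].
\end{align*}
Square, take expectations, and integrate against the weight $e^s\1_{s<0}$. The first bracket gives $\|u-\tilde b\|_0^2$. The second gives the same up to $C\eps$, because it is bounded and a shift by $\delta$ changes the weight by at most $2|\delta|$ in $L^1$. The third is covered by \eqref{eq:slow}. Thus
\[
2\int_{-\infty}^0e^s\,\E|u_s(G)-\bar u_s(\Theta)|^2ds\le6\|u-\tilde b\|_0^2+C\eps .
\]
By \eqref{eq:polar2} applied to $F=V_s$, the integral on the left is at least $cN-C\eps^2$. Proposition~\ref{prop:regret} completes the step.

\medskip\noindent\emph{Step 3: $\PL\le C(N+\eps)$.}
For $w=r\theta$, let $y(r)=\log(r^2/d)$ be the log-time read from the norm. Define
\[
U(r\theta):=\frac1\eps\int_\eps^{2\eps}\bar V_{\min\{y(r),0\}-z}(\theta)\,dz-\int_0^ra_{y(r')}\,dr' .
\]
We show that $\nabla U$ is bounded and that $-\nabla U$ is close to $\hat u$. At $w=e^{s/2}G$ we have $y=s+\eta$, where $\eta=\log(|G|^2/d)$ is independent of $\Theta$.

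The radial derivative of the first term of $U$ is
\[
\xi=\frac{2\cdot\1_{y<0}}{r\eps}\int_\eps^{2\eps}(\partial_s\bar V)_{y-z}(\theta)\,dz .
\]
For $y\ge-1$ it is bounded, because $V$ is bounded and $r\eps\ge e^{-1/2}$. For $s\le-1$, differentiating $\E\rho(e^{s/2}x+\sqrt{1-e^s}\,G)$ gives $|\partial_s\bar V_s|\le C\sqrt d\,e^{s/2}$. Since $r=\sqrt d\,e^{y/2}$, the function $\xi$ is also bounded for $y<-1$. Moreover, Jensen's inequality and \eqref{eq:ds} give
\[
\|\xi\|_0^2\le4\,\E|G|^{-2}\int_{-\infty}^{-\eps}\|\partial_sV_s\|_2^2\,ds\le C\eps .
\]
The second term of $U$ contributes $a_y\theta$ to $-\nabla U$, and $|a_y|\le L$. Finally, with $s'=\min\{y,0\}-z$, the tangential part of $-\nabla U$ is the average over $z\in[\eps,2\eps]$ of
\[
e^{-(y_++z)/2}\ \E\Big[\frac{|G|}{\sqrt d}\,\mathsf T_\theta u_{s'}(|G|\theta)\Big].
\]
This is bounded by $L$, and it differs from $\mathsf T_\theta\bar u_{s'}(\theta)$ by at most $C(\eps+y_+)$. In particular, $|\nabla U|\le C$.

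For $s\le0$ we have $y_+\le|\eta|$, and $s'=s+\eta-z$ unless $s>-|\eta|$. By \eqref{eq:norm}, \eqref{eq:slow} and Jensen's inequality, we may therefore replace $\bar u_{s'}$ by $\bar u_s$, and $a_y$ by $a_s$, with squared error $C\eps$. Altogether,
\[
\int_{-\infty}^0e^s\,\E|\nabla U(e^{s/2}G)+\hat u_s(\Theta)|^2ds\le C\eps .
\]
Hence $\|u+\nabla U\|_0^2\le2N+C\eps$, and Proposition~\ref{prop:regret} completes the step.

\medskip\noindent\emph{Step 4: $N+\eps$ and $\Gamma+\eps$ are comparable.}
Let $\mathsf P$ be the orthogonal projection of $L^2(\gamma_1)$ onto the functions $g(x/|x|)+a|x|^2$. Put $\psi_s=V_s-\mathsf PV_s$ and $m(s)=\|\psi_s\|_2^2$. Then $m(0)=\beta^2\Gamma$, while $m(s)\le\Var V_s(G)\le L^2e^s$ tends to zero as $s\to-\infty$. Equation \eqref{eq:hjb} becomes
\[
2\partial_sV_s=\ip{x,\nabla V_s}-\Delta V_s+|\nabla V_s|^2 .
\]
Gaussian integration by parts therefore gives
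\[
m'(s)=\E\ip{\nabla\psi_s,\nabla V_s}+\E\big[\psi_s|\nabla V_s|^2\big].
\]
By \eqref{eq:polar1}, and because the operator $\mathsf A$ there is an orthogonal projection, the first term is $n_s^2+O(e^s\eps)$. In the second we may subtract $e^s|\bar u_s(\Theta)|^2$ from $|\nabla V_s|^2$, since $\psi_s$ is orthogonal to functions of $\Theta$. That term is then bounded in absolute value by $2Le^{s/2}n_s\sqrt{m(s)}\le\frac12n_s^2+2L^2e^sm(s)$. Thus
\[
\tfrac12n_s^2-Ce^s(m+\eps)\le m'\le\tfrac32n_s^2+Ce^s(m+\eps).
\]
Multiplying by the bounded integrating factors $\exp(\pm Ce^s)$ and integrating over $(-\infty,0]$, we obtain $N\le C(m(0)+\eps)$ and $m(0)\le C(N+\eps)$. Together with Steps 2 and 3, this proves the theorem.
\end{proof}

As an illustration, suppose that $|\ip{w,\nabla_w\sigma(x;w)}|\le\kappa$. This holds for logistic, hyperbolic tangent and error-function units, with or without a bias. Then $|\Psi(r\theta)-\Psi(r'\theta)|\le2\kappa^2|\log(r/r')|$, so $\Gamma\le C/d$ by \eqref{eq:norm}. For every such net, and at every fixed temperature, some Langevin diffusion run for time $T$ is within $C/\sqrt d$ of the optimal control, both in cost and in path-space relative entropy.

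\section{The dynamic part: the exact price for ridge nets}

\begin{assumption}\label{as:ridge}
The inputs lie in the unit ball of $\R^d$, and $\sigma(x;w)=\phi(\ip{x,w})$ for a fixed bounded smooth function $\phi$ with bounded derivatives of all orders.
\end{assumption}

In this section constants may also depend on $\phi$. The central object is the \emph{Hamiltonian} $H:=\partial_tV=\Delta h/(2h)$. The function $hH=-\partial_th$ solves the backward heat equation, so $H(W_t,t)$ is a $\P^\star$-martingale. This is a form of energy conservation for Schr\"odinger bridges; compare \citet{conforti}. Put
\[
H_c:=H-H(0,0),\qquad v(t):=\E^\star H_c(W_t,t)^2 .
\]
By It\^o's formula, $v'(t)=\E^\star|\nabla H(W_t,t)|^2$. Note also that $\partial_tu=-\nabla H$.

\subsection{An explicit Langevin potential}

Let $\tau(w)=\min\{|w|^2/d,T\}$ and $q(w,t)=|w|^2-td$, so that $|\tau-t|\le|q|/d$ for $t\le T$. Define
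\begin{equation}\label{eq:plugin}
b_1(w):=u(w,\tau(w)),\qquad U_\circ(w):=V(w,\tau(w))-H(0,0)\,\tau(w).
\end{equation}
The corresponding Langevin drift is
\begin{equation}\label{eq:b2}
b_2(w):=-\nabla U_\circ(w)=b_1(w)-\frac2d\,H_c(w,\tau(w))\,w\,\1_{|w|^2<Td}.
\end{equation}

\begin{proposition}\label{prop:poly}
Under Assumptions~\ref{as:basic} and \ref{as:ridge}, $J(b_2)-J^\star\le{\rm poly}(\beta,T)/d$ for all $\beta,T,d$, where the polynomial depends only on $\kappa$ and $\phi$.
\end{proposition}

\begin{proof}
For $\rho=e^{-\beta\Psi}$, the ratios $|\nabla\rho|/\rho$, $|\Delta\rho|/\rho$ and $|\nabla\Delta\rho|/\rho$ are bounded by polynomials in $\beta$, independently of $d$. The same bounds pass to $h$. Hence $A_1=\sup|H_c|$ and $A_2=\sup|\nabla H|$ are polynomially bounded in $\beta$. By \eqref{eq:b2},
\[
|b_2|\le K:=L+2A_1\sqrt T,\qquad |u-b_2|\le A_2|q|/d+2A_1\sqrt{T/d}.
\]
Under this drift $|W_t-B_t|\le KT$, which gives $\|q(W_t,t)\|_2\le T\sqrt d\,(2+K\sqrt T)^2$. Therefore
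\[
D_{b_2}\le\big(A_2^2T^3(2+K\sqrt T)^4+4A_1^2T^2\big)/d,
\]
and \eqref{eq:regret} applies.
\end{proof}

\subsection{Matching constants}

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:basic} and \ref{as:ridge}, as $d\to\infty$ with $\kappa,\phi,\beta,T$ fixed, uniformly in $f$ and $\pi$,
\begin{align}
\Pa&=\frac1d\int_0^Tt^2\,\E^\star|\partial_tu(W_t,t)|^2\,dt+o(1/d),\label{eq:sharp1}\\
\PL&=\frac{T^2}{4d}\,\Var_{\mu^\star}\!\big(\beta^2|\nabla\Psi|^2-\beta\Delta\Psi\big)+o(1/d).\label{eq:sharp2}
\end{align}
These values are attained, up to $o(1/d)$, by $b_1$ and $-\nabla U_\circ$ respectively.
\end{theorem}

\begin{proof}
Take $T=1$, and set
\[
S_1:=\int_0^1t^2v'(t)\,dt,\qquad S_2:=\int_0^12t\,v(t)\,dt,\qquad \zeta_1:=q\nabla H,\qquad\zeta_2:=2H_c\,w .
\]
The constant in \eqref{eq:sharp1} is $S_1$, and the constant in \eqref{eq:sharp2} is $v(1)=S_1+S_2$. We treat both cases together. Write $(\zeta,S)=(\zeta_1,S_1)$ in the autonomous case and $(\zeta,S)=(\zeta_1+\zeta_2,S_1+S_2)$ in the Langevin case. Lemma~\ref{lm:tame} gives $\|\zeta_i\|_\star^2=2dS_i+O(1)$ and $\ip{\zeta_1,\zeta_2}_\star=O(\sqrt d)$. Thus
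\begin{equation}\label{eq:zeta}
\|\zeta\|_\star^2=2dS+O(\sqrt d).
\end{equation}
Also, $q$, $|w|$ and $\zeta_i$ are $O(\sqrt d)$ in $L^4(p^\star_t)$, uniformly in $t$.

\medskip\noindent\emph{Step 1: the upper bounds.}
Let $b$ be $b_1$ or $b_2$, and let $e=u-b$. On $\{|w|^2<d\}$, Taylor's formula in time gives $|e-\zeta/d|\le C(q^2d^{-2}+|q|d^{-3/2})$. On the complement, $|e|+|\zeta|/d\le C(|q|+|w|)/d$. The complement has $p_t^\star$-probability at most $C\min\{1,\eps^4/(1-t)^4\}$. By Cauchy--Schwarz and integration over $t$,
\begin{equation}\label{eq:exp}
\|e-\zeta/d\|_\star^2=O(d^{-3/2}).
\end{equation}
The drift $b$ is bounded uniformly in $d$, so Proposition~\ref{prop:regret} shows that $d\P^b/d\P^\star=1+O(\eps)$ in $L^2(\P^\star)$. Since $e=O(\eps)$ in $L^4(p_t^\star)$, we obtain
\[
D_b=\tfrac12\|e\|_\star^2+O(d^{-3/2})=S/d+o(1/d).
\]
For the other term in \eqref{eq:regret}, fix an input $x$ and let $g(w,t)=\E^\star[\sigma(x;W_1)\mid W_t=w]$. This function is tame in the sense of Lemma~\ref{lm:tame}, uniformly in $x$, so $\ip{\nabla g,\zeta}_\star=O(1)$. By It\^o's formula and \eqref{eq:exp},
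\[
\E^\star\sigma(x;W_1)-\E^b\sigma(x;W_1)=\ip{\nabla g,e}_b=\ip{\nabla g,e}_\star+O(1/d)=O(d^{-3/4}).
\]
That term is therefore $o(1/d)$, and the upper bounds follow.

\medskip\noindent\emph{Step 2: reduction of the lower bounds.}
It suffices to show that $D_b\ge(S-o(1))/d$ for drifts $b$ of the relevant class that are smooth with bounded derivatives and satisfy $D_b\le C/d$. Put $e=u-b$, so that $\|e\|_b=O(\eps)$, and let
\[
\mathcal G:=\big\{(w,t):\ |p_t(w)/p_t^\star(w)-1|\le d^{-1/4},\ |e(w,t)|\le1\big\}.
\]
By the inequalities of Pinsker and Markov, $\mathcal G^c$ has measure $o(1)$ under both $p_t\,dw\,dt$ and $p^\star_t\,dw\,dt$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. We will show that
\begin{align}
\ip{\chi\zeta_1\1_{\mathcal G},e}_b&=2\int\chi\,t^2v'\,dt+o(1)&&\text{for autonomous }b,\label{eq:test1}\\
\ip{\chi\zeta_2\1_{\mathcal G},e}_b&=4\int\chi\,t\,v\,dt+o(1)&&\text{for }b=-\nabla U.\label{eq:test2}
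\end{align}
These imply the lower bounds. Indeed,
\[
d\,D_b=\frac d2\|e\|_b^2\ge\ip{\chi\zeta\1_{\mathcal G},e}_b-\frac{1+d^{-1/4}}{2d}\|\zeta\|_\star^2 .
\]
The last term is $S+o(1)$ by \eqref{eq:zeta}. Since $v$ and $v'$ are bounded uniformly in $d$, the first term can be made arbitrarily close to $2S$ by the choice of $\chi$.

\medskip\noindent\emph{Step 3: proof of \eqref{eq:test1}.}
We integrate by parts in the unknown time, as in the van Trees inequality \citep{gill}. Let $\tilde e=u-\tilde b$. Then $\|\tilde e\|_\star=O(\eps)$ by Proposition~\ref{prop:regret}, and $\partial_t\tilde e=-\nabla H$ because $\tilde b$ is autonomous. Identifying $\gamma_t$ with its density, we have $q\gamma_t=2t^2\partial_t\gamma_t$. With $\hat h=h/h(0,0)$, it follows that
\[
\ip{\chi\zeta_1,\tilde e}_\star=2\int\chi\,t^2v'\,dt-\ip{\partial_t(2t^2\chi\hat h\nabla H),\tilde e}_0 .
\]
The last term is $O(\eps)$. On $\mathcal G$ we have $\tilde e=e$. Restricting the left side to $\mathcal G$, and then replacing $p^\star$ by $p$, changes it by at most $(\|\zeta_1\1_{\mathcal G^c}\|_\star+d^{-1/4}\|\zeta_1\|_\star)\|\tilde e\|_\star=o(1)$.

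\medskip\noindent\emph{Step 4: proof of \eqref{eq:test2}.}
Now $e=\nabla\Phi$, where $\Phi=U-V$ and $\partial_t\Phi=-H$. Let $k=p_t/p_t^\star$. By Lemma~\ref{lm:flow}, $\|\nabla\log k\|_b=O(\eps)$. Since $\nabla\log p_t^\star=u-w/t$, the velocity field in that lemma is
\[
\nu=\frac w{2t}+\nu_0,\qquad\nu_0=\frac u2-e-\frac12\nabla\log k,\qquad\|\nu_0\|_b=O(1).
\]
Also, $\|b\|_b=O(1)$ implies that $|W_t|=\sqrt{td}+O(1)$ in $L^2(\P^b)$. Hence, for any uniformly bounded process $\xi_t$,
\begin{equation}\label{eq:ui}
\int_0^1\E\xi_t^2\,dt=o(1)\quad\Longrightarrow\quad\int_0^1\E\big[\xi_t^2|W_t|^2\big]dt=o(d).
\end{equation}

We first show that $e^{i\Phi}$ is nearly constant in space. The measure $p_t^\star$ is a bounded perturbation of $\gamma_t$, so it satisfies a Poincar\'e inequality with constant $C$. Apply this to $\sqrt k\,e^{i\Phi}$, whose $p_t^\star$-mean $z_t$ satisfies $|z_t|\le1$. Since $\int(\sqrt k-1)^2p_t^\star\le D_b$, we obtain
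\[
\int|e^{i\Phi}-z_t|^2p_t\le2\int|\sqrt k\,e^{i\Phi}-z_t|^2p_t^\star+2D_b\le C\int\big(|\nabla\log k|^2+|e|^2\big)p_t+2D_b .
\]
Let $W,W'$ be independent with law $\P^b$, let primes denote evaluation at $W'_t$, and put $Y=\Phi-\Phi'$. Then
\begin{equation}\label{eq:phase}
\int_0^1\E|e^{iY}-1|^2dt=O(1/d).
\end{equation}

Let $\mathcal D=\partial_t+\ip{\nu,\nabla}+\ip{\nu',\nabla'}$. Applying the continuity equation \eqref{eq:cont} for the pair $(W,W')$ to the function $t\chi H_c\sin Y$ gives
\begin{equation}\label{eq:pair}
\int_0^1\E\big[\mathcal D(t\chi H_c)\sin Y\big]dt+\int_0^1t\chi\,\E\big[H_c\cos Y\ \mathcal DY\big]dt=0,
\end{equation}
where
\[
\mathcal DY=-(H_c-H_c')+\frac{\ip{W_t,e}-\ip{W_t',e'}}{2t}+\ip{\nu_0,e}-\ip{\nu_0',e'} .
\]
We have $\|\ip{w,\nabla H}\|_b=o(\sqrt d)$, using Lemma~\ref{lm:tame} on $\mathcal G$ and \eqref{eq:ui} on $\mathcal G^c$. Hence $\|\mathcal D(t\chi H_c)\|_b=o(\sqrt d)$, and the first integral in \eqref{eq:pair} is $o(1)$ by \eqref{eq:phase}.

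In the second integral, the terms containing $\nu_0$ or $\nu_0'$ are $O(\eps)$. In the remaining terms we may replace $\cos Y$ by $1$ with error $o(1)$, by \eqref{eq:ui}, \eqref{eq:phase} and $\|e\|_b=O(\eps)$. Pinsker's inequality gives $\E^bH_c=O(\eps)$ and $\E^bH_c^2=v(t)+O(\eps)$, so by independence the primed terms are $o(1)$. What is left of \eqref{eq:pair} is
\[
\frac12\int_0^1\chi\,\E^b\big[H_c\ip{W_t,e}\big]dt=\int_0^1\chi\,t\,v\,dt+o(1).
\]
By \eqref{eq:ui}, inserting $\1_{\mathcal G}$ on the left changes it by $o(1)$. This is \eqref{eq:test2}.
\end{proof}

The clock $|B_T|^2/d$ has variance $2T^2/d$, so \eqref{eq:sharp2} can be read as a time--energy relation:
\[
\PL=\tfrac12\,\Var(\text{Hamiltonian})\cdot\Var(\text{clock})+o(1/d).
\]
The difference $S_2/d$ between the two prices arises because a potential that reads the clock must also exert a force on it. That force is the last term of \eqref{eq:b2}.

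The order $1/d$ cannot be improved. If the inputs lie in a fixed subspace, then $J^\star$, $J(0)$ and $v$ do not depend on $d$, and $0<S_1<S_1+S_2$ unless $v(T)=0$. In the latter case $e^{-\beta\Psi}$ is an eigenfunction of the Laplacian that is bounded above and away from zero. It is therefore constant, and $\mu^\star=\gamma_T$.

\section{A net that needs a clock}

Theorem~\ref{thm:static} concerns a fixed temperature. At low temperature the radial obstruction can dominate the cost.

\begin{theorem}\label{thm:gap}
There are absolute constants $c,C,\kappa,d_0$ with the following property. For $T=1$ and every $d\ge d_0$, there is a problem satisfying Assumption~\ref{as:basic} such that, for all $\beta>0$,
\[
J^\star\le C\qquad\text{and}\qquad J(b)\ge c\min\{\beta,\sqrt d\}\quad\text{for every autonomous }b .
\]
\end{theorem}

\begin{proof}
Let $a\in(0,\frac14)$ be a small absolute constant, to be chosen below, and let $\delta=a/30$. Take a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. Set $f\equiv1$ and $\sigma(x;w)=\sigma(w)=\varphi(|w|-\sqrt d)$. The shell $\{||w|-\sqrt d|\le\delta\}$ has Gaussian measure bounded below. Conditioning $\gamma_1$ on it gives zero risk and bounded relative entropy, so $J^\star\le C$.

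Suppose that $J(b)<c\min\{\beta,\sqrt d\}$, where $c\le1/200$. We may assume that $b$ is smooth with bounded derivatives. Then $\E\sigma(W_1)\ge0.9$ and $\|b\|_b^2\le2c\sqrt d$. By Lemma~\ref{lm:flow}, the velocity $\nu=b+\frac w{2t}-\frac12\nabla\log(p_t/\gamma_t)$ satisfies $\int_{1/2}^1\E|\nu|^2dt\le C_0d$, with $C_0$ absolute.

We first show that the law of $W_t$ changes little during the last $\ell=a/\sqrt d$ units of time. For $t\in[\frac12,1]$, set $\alpha(t)=t-\ell(2t-1)$, $\tilde p_t=p_{\alpha(t)}$ and $\tilde\nu_t=\nu(\cdot,\alpha(t))$. Because the generator $\mathcal L=\frac12\Delta+\ip{b,\nabla}$ does not depend on time,
\[
\partial_t\tilde p=\mathcal L^*\tilde p+2\ell\,\nabla\cdot(\tilde p\tilde\nu).
\]
Let $g(w,t)=\E[\sigma(W_1)\mid W_t=w]\in[0,1]$. Then
\[
\frac d{dt}\int g\tilde p=-2\ell\int\ip{\nabla g,\tilde\nu}\tilde p,\qquad
\frac d{dt}\int g^2\tilde p=\int|\nabla g|^2\tilde p-4\ell\int g\ip{\nabla g,\tilde\nu}\tilde p .
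\]
Put $A^2=4\ell^2\iint|\tilde\nu|^2\tilde p\le8C_0a^2$ and $M^2=\iint|\nabla g|^2\tilde p$, with time integrals over $[\frac12,1]$. The second identity gives $M^2\le1+2AM$, so $M\le1+2A$. The first then gives
\[
|\E\sigma(W_{1-\ell})-\E\sigma(W_1)|\le A(1+2A)\le0.1,
\]
once $a$ is small enough. Hence, with probability at least $0.7$, both $|W_{1-\ell}|$ and $|W_1|$ are within $2\delta$ of $\sqrt d$.

The noise, however, carries the weights across the shell in this time. Write $W_1=W_{1-\ell}+\Delta B+\int_{1-\ell}^1b(W_t)\,dt$, where $\Delta B=B_1-B_{1-\ell}$. The integral has second moment at most $2ac$. For small $c$, its norm is therefore at most $\delta$ with probability at least $0.9$. The variable $|W_{1-\ell}+\Delta B|^2-|W_{1-\ell}|^2$ has mean $a\sqrt d$ and variance $O(\sqrt d)$. For large $d$, it exceeds $a\sqrt d/2$ with probability at least $0.9$. The three events intersect, and on their intersection
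\[
15\delta\sqrt d=\tfrac12a\sqrt d\le(\sqrt d+3\delta)^2-(\sqrt d-2\delta)^2\le11\delta\sqrt d,
\]
which is a contradiction.
\end{proof}

Two limitations should be noted. Our potentials are built from $\mu^\star$, as are the F\"ollmer drift and the ideal Langevin dynamics of \citet{TR}. The results thus describe what time-independent dynamics can achieve, and do not provide a training algorithm. Also, the constants in Theorem~\ref{thm:static} grow rapidly with $\beta$. We obtain polynomial dependence only for ridge nets, in Proposition~\ref{prop:poly}.

\appendix
\section{Miscellanea}

\subsection{Inequalities for the Gaussian measure}

For $d\ge5$, standard moment estimates for the chi-square law give
\begin{equation}\label{eq:norm}
\big\|\log(|G|^2/d)\big\|_4+\big\||G|/\sqrt d-1\big\|_2+\big\|\sqrt d/|G|-1\big\|_2\le C\eps .
\end{equation}
The semigroup $O_tg(x)=\E g(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$ is symmetric and Markov. It is therefore bounded analytic on $L^4(\gamma_1)$ \citep[Chapter III]{stein}:
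\begin{equation}\label{eq:stein}
\|\partial_tO_tg\|_4\le C\|g\|_4/t .
\end{equation}
Both constants are absolute. Inequality \eqref{eq:stein} extends to vector-valued $g$ by applying it to $\ip{g,z}$ and averaging fourth powers over a Gaussian vector $z$.

\subsection{Technical lemmas}

Let $\mathsf A$ be the orthogonal projection of $L^2(\gamma_1;\R^d)$ onto the sums of a tangential field depending only on $\theta$ and a constant multiple of $\theta$. Explicitly, $\mathsf A\xi(\theta)=\mathsf T_\theta\bar\xi(\theta)+\theta\,\E\ip{\Theta,\xi(G)}$, so that $\hat u_s=\mathsf Au_s$. Let $\mathsf P$ be as in the proof of Theorem~\ref{thm:static}.

\begin{lemma}
Let $d\ge5$, and let $F\in C^1(\R^d)$ satisfy $|\nabla F|\le\ell$. Put $\lambda=\|\nabla F(G)-\E[\nabla F(G)\mid\Theta]\|_2$. Then, with absolute constants,
\begin{gather}
\|\nabla\mathsf PF-\mathsf A\nabla F\|_2\le C\ell\eps,\label{eq:polar1}\\
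\lambda\le\|\nabla F-\mathsf A\nabla F\|_2\le C(\lambda+\ell\eps).\label{eq:polar2}
\end{gather}
\end{lemma}

\begin{proof}
The function $Q(x)=(|x|^2-d)/\sqrt{2d}$ has norm one and is orthogonal to functions of $\Theta$. Thus $\mathsf PF=\bar F+\E[QF]\,Q$. Integration by parts in the radius gives
\[
j(\theta):=\eps\,\E[\ip{G,\nabla F}\mid\Theta=\theta]=\sqrt2\,\E[QF\mid\Theta=\theta].
\]
Hence, at $x=r\theta$,
\[
\nabla\mathsf PF(x)=\frac1r\,\E\big[|G|\,\mathsf T_\theta\nabla F\mid\Theta=\theta\big]+\frac xd\,\E\ip{G,\nabla F},
\]
and \eqref{eq:polar1} follows from \eqref{eq:norm}.

Next, $\|\nabla F-\mathsf A\nabla F\|_2^2=\lambda^2+\Var\big(\E[\ip{\Theta,\nabla F}\mid\Theta]\big)$. The conditional expectation differs from $j(\Theta)$ by at most $C\ell\eps$. The spherical gradient of $j$ is
\[
\sqrt2\,\E\big[Q\,|G|\,\mathsf T_\theta\nabla F\mid\Theta=\theta\big]=\sqrt{2d}\ \mathsf T_\theta\,\E[Q\nabla F\mid\Theta=\theta]+O(\ell).
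\]
Since $\E[Q\mid\Theta]=0$, its $L^2$ norm is at most $\sqrt{2d}\,\lambda+C\ell$. The Poincar\'e inequality on the unit sphere, whose constant is $1/(d-1)$, now gives \eqref{eq:polar2}.
\end{proof}

The projective norm of a tensor is the infimum of $\sum_i|a_i^1|\cdots|a_i^k|$ over its representations $\sum_ia_i^1\otimes\cdots\otimes a_i^k$. Call a smooth function $g$ on $\R^d\times[0,1]$ \emph{tame} if every $\partial_t^j\nabla^kg$, $j,k\ge0$, is bounded in projective norm independently of $d$.

\begin{lemma}\label{lm:tame}
Under Assumptions~\ref{as:basic} and \ref{as:ridge}, with $T=1$, the functions $h$, $V$, $H$, $|\nabla H|^2$ and $\E^\star[\sigma(x;W_1)\mid W_t=w]$ are tame. For tame $g$, with all functions evaluated at $(W_t,t)$,
\[
\E^\star[gq]=O(1),\qquad\E^\star\ip{W_t,\nabla g}^2=O(1),\qquad\E^\star[gq^2]=2t^2d\,\E^\star g+O(1).
\]
\end{lemma}

\begin{proof}
The tensor $\nabla^k\Psi$ is an average of the tensors $x^{\otimes k}$ with bounded coefficients, so $\Psi$ is tame. The projective norm dominates the Hilbert--Schmidt norm, is submultiplicative under tensor products, and does not increase under contraction. Tameness is therefore preserved by products, by $\Delta$, by $(g_1,g_2)\mapsto\ip{\nabla g_1,\nabla g_2}$, by the backward heat flow, and by composition with a function that is smooth on a fixed compact interval containing the range. This proves the first claim.

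Since $p_t^\star/\gamma_t$ is tame, it suffices to prove the estimates under $\gamma_t$. Gaussian integration by parts gives $\E[gq]=t^2\E\Delta g$ and
\[
\E\big(\ip{B_t,\nabla g}-t\Delta g\big)^2=t\,\E|\nabla g|^2+t^2\,\E\|\nabla^2g\|_{\rm HS}^2 .
\]
These yield the first two estimates. Applying the first identity to $gq$ gives $\E[gq^2]=t^2\E[q\Delta g+4\ip{B_t,\nabla g}+2d\,g]$, which yields the third.
\end{proof}

The last lemma collects two standard facts about the Fokker--Planck equation.

\begin{lemma}\label{lm:flow}
Let $b$ be bounded and smooth with bounded derivatives, and let $\nu=b-\frac12\nabla\log p_t$. For bounded smooth $g$ with bounded first derivatives and $t>0$,
\begin{equation}\label{eq:cont}
\frac d{dt}\E^bg(W_t,t)=\E^b\big[\partial_tg+\ip{\nu,\nabla g}\big].
\end{equation}
Moreover, $\|\nabla\log(p_t/\gamma_t)\|_b\le2\|b\|_b$, and under Assumption~\ref{as:ridge} also $\|\nabla\log(p_t/p_t^\star)\|_b\le2\|b-u\|_b$.
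\end{lemma}

\begin{proof}
For such drifts, $p_t$ is smooth, has two-sided Gaussian bounds, and has logarithmic derivatives of polynomial growth \citep{sheu}. This justifies the integrations by parts below. The Fokker--Planck equation reads $\partial_tp=-\nabla\cdot(p\nu)$, which is \eqref{eq:cont}. With $k=p_t/p_t^\star$,
\[
\frac d{dt}D(p_t\|p_t^\star)=-\frac12\E^b|\nabla\log k|^2+\E^b\ip{b-u,\nabla\log k}\le-\frac14\E^b|\nabla\log k|^2+\E^b|b-u|^2 .
\]
The divergence is nonnegative, and it tends to zero as $t\downarrow0$ by Girsanov's theorem. Integrating gives the last claim. The bound relative to $\gamma_t$ is the same computation with $u=0$.
\end{proof}

\end{document}
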